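# On the exact learnability of rigid partition functions: A short proof and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labai and Makowsky stated that a rigid partition function hom(−, H) is exactly learnable, in the Blum–Shub–Smale model, in time polynomial in the size of H and of the largest counterexample. We prove this in one page, for all real weights, without graph algebras. The proof relies on their definition of polynomial time, which lets a learner pay for a long search by provoking a long counterexample. We show that this cannot be avoided: on some targets, every learner meeting their bound must provoke exponentially long counterexamples. For nonnegative weights we give a learner that uses no counterexamples and runs in time polynomial in the size of H alone.

## 1 Introduction

A *graph parameter* assigns a real number to each isomorphism type of finite graphs. As in [9], our graphs have no loops but may have parallel edges. The *size* of a graph is its number of vertices plus its number of edges. Labai and Makowsky [12] carried Angluin's model of exact learning [1] over to graph parameters. We give a new proof of their main theorem.

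### 1.1 Exact learning

A learner may put two kinds of queries to a teacher who knows the target $f$. The query VALUE($G$) returns $f(G)$. The query EQUIVALENT($h$) returns YES if the hypothesis $h$ represents $f$, and otherwise a graph on which the two differ.

We use the definition of [12, Section 1.1]. The learner must output a correct hypothesis, and its total running time must be polynomial in the size of the target and of the largest counterexample of the run. A stricter definition [2], which [12] does not adopt, imposes the bound at every moment, in terms of the counterexamples seen so far.

### 1.2 Partition functions

A *weighted graph* $H=H(\alpha,\beta)$ has a finite nonempty vertex set $V$, vertex weights $\alpha\in\mathbb R^V$, and a symmetric matrix $\beta\in\mathbb R^{V\times V}$ of edge weights. As in [12], weights may have either sign. Its *partition function* is

$$\hom(G,H)=\sum_{\phi:V(G)\to V}\ \prod_{i\in V(G)}\alpha(\phi i)\prod_{ij\in E(G)}\beta(\phi i,\phi j).$$

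Deleting vertices of weight zero, and merging vertices with equal rows of $\beta$, preserves this function. We call $H$ *reduced* if neither operation applies. It is *rigid* if it is reduced and the identity is its only weight-preserving automorphism.

### 1.3 Formulating a hypothesis

As in [12], targets and hypotheses are rigid weighted graphs, and the learner is a unit-cost Blum–Shub–Smale (BSS) machine over $\mathbb R$ [4]. A weight may be written as a rational expression in numbers of the form "the $j$th real root of $P$", where the machine supplies the coefficients of $P$.

Any proof needs some such convention. For a prime $p$, the target $\alpha=(1,1)$, $\beta=\operatorname{diag}(p+\sqrt p,\,p-\sqrt p)$ has an integer-valued partition function, and no other reduced representation (Lemma 7). Given integer answers, a machine stays in the field generated by its finitely many constants. That field contains $\sqrt p$ for only finitely many $p$.

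### 1.4 Main result

Throughout, $f=\hom(-,H)$ is the target and $q=|V|$. The following is the main theorem of [12].

**Theorem 1.** *Rigid partition functions with arbitrary real weights are exactly learnable, in the unit-cost BSS model, in time polynomial in $q$ and the size of the largest counterexample.*

Let $G_1,G_2,\dots$ be a computable enumeration of all graphs. The learner is as follows, where $Z_L$ is an explicit weighted graph defined in Section 2.

> **Algorithm 1.** For $n=1,2,\dots$:
>
> 1. Ask VALUE($G_n$).
> 2. Find a rigid weighted graph $h$, with as few vertices as possible, whose partition function agrees with $f$ on $G_1,\dots,G_n$.
> 3. Ask EQUIVALENT($h$).
> 4. If the answer is YES, let $L$ be the number of steps taken so far, ask EQUIVALENT($h\sqcup Z_L$), and output $h$.

Step 4 is padding. It makes the teacher produce a counterexample as long as the search. Algorithm 1 is therefore not efficient in a practical sense, and we do not claim the stricter bound of [2] for it. But long searches paid for by long counterexamples are forced by the theorem itself.

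**Theorem 2.** *For every learner of rigid partition functions there are targets, with $q$ arbitrarily large, on which it takes $2^{\Omega(q)}$ steps. This holds for a teacher who answers each wrong hypothesis on $r$ vertices with a counterexample of size $O((q+r)^6)$.*

On these targets, any learner satisfying Theorem 1 must receive an exponentially large counterexample. It can obtain one only by submitting an exponentially large hypothesis.

Padding disappears under either of two extra assumptions. The second uses the connection matrix $C(f,1)$, whose entry at two 1-labeled graphs is the value of $f$ on the graph obtained by gluing them at the label.

**Theorem 3.** *Let $H$ be rigid.*

*(i) If $\alpha>0$ and $\beta\ge0$, then $H$ can be learned from VALUE queries alone, in time polynomial in $q$.*

*(ii) Suppose the learner may also propose that certain rows span the row space of $C(f,1)$, and is shown a 1-labeled graph whose row lies outside their span if they do not. Then, for arbitrary real weights, $H$ can be learned in polynomial time in the stricter sense of [2].*

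**Earlier work.** We know of no treatment of Theorem 1 other than [12]. The argument there combines the rank theorems of [9, 13] with idempotent bases of graph algebras. It depends on the claim that the row of each counterexample in $C(f,1)$ is independent of the rows collected earlier (Lemma 18 of the full version).

That claim fails. Let $H$ be a rigid simple unweighted graph with $q\ge2$, and start their algorithm from $K_1$. Its first hypothesis is a single vertex with positive weight and a positive loop. Then $K_{q+1}$ is a counterexample, and its row is zero. By Theorem 2, no repair can keep the hypotheses of size polynomial in $q$.

The ideas we use have the following sources.

- Steps 1–3 are identification by enumeration, as in Gold [10]. Provoking a long counterexample is a folklore device, which the definition in [2] excludes.
- The gadgets for Theorem 2 are signed variants of those of Cai, Fürer and Immerman [5]. Their analysis is related to Roberson's oddomorphisms [14].
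- Lemma 7 is a version with polynomial size bounds of a theorem of Lovász [13] and Cai and Govorov [6]. We adapt the Vandermonde argument of [6].
- Lemma 8 is the diagonalization method of Prony and Jennrich. It plays the role of the idempotent basis in [12].
- Lemma 9 follows the Schwartz–Zippel argument and the test sets of Heintz and Schnorr [11]. For replacing random choices by advice over the reals, see [8].

Reconstruction of unweighted graphs from homomorphism counts is studied in [7], where it is conjectured to be impossible in polynomial time for general graphs.

**Organization.** Sections 2–4 contain the whole proof of Theorem 1 and use nothing that follows them. Section 5 proves Theorem 3, and Section 6 lists what remains open. Theorem 2 is proved in Appendix A.

## 2 Preliminaries

We use two textbook facts.

- *Hilbert's basis theorem.* The ideal generated by a sequence of real polynomials in finitely many variables is generated by a finite initial segment of the sequence.
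- *Tarski's procedure, with sample points* [3]. Given a Boolean combination of real polynomial equations, a BSS machine can decide whether it has a real solution. If it has one, the machine can produce one in the form of Section 1.3.

For $L\ge1$, let $Z_L$ have the vertices $0,\dots,L$ and the weights

$$\alpha(i)=(-1)^{L-i}\binom Li,\qquad \beta(i,j)=(i+1)(j+1).$$

**Lemma 4.** *Let $h$ be rigid with at most $L$ vertices. Then the disjoint union $h\sqcup Z_L$ is rigid. Its partition function differs from that of $h$, but only on graphs with at least $L$ edges.*

*Proof.* The rows of $Z_L$ are distinct and nonzero, so the union is reduced. An automorphism preserves $Z_L$, the unique largest component. It fixes $Z_L$ pointwise because the loop weights are distinct. So the union is rigid.

For connected $G$ we have $\hom(G,h\sqcup Z_L)=\hom(G,h)+\hom(G,Z_L)$, and

$$\hom(G,Z_L)=\prod_{v\in V(G)}\ \sum_{i=0}^L(-1)^{L-i}\binom Li(i+1)^{\deg v}.$$

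The inner sum is an $L$th finite difference of $x^{\deg v}$. It equals $0$ if $\deg v<L$, and $L!$ if $\deg v=L$. So the two partition functions differ on $K_{L+1}$ and agree on connected graphs with fewer than $L$ edges. Both are multiplicative over components, which finishes the proof. ∎

## 3 The learning algorithm in detail

Only Step 2 needs explanation. Regard the weights of a weighted graph $h$ on $r$ vertices as unknowns. Then

$$P_{r,i}=\hom(G_i,h)-f(G_i)$$

is a polynomial in them, and the learner knows its coefficients for $i\le n$. Rigidity is a Boolean combination of equations in the same unknowns: no vertex weight is zero, no two rows agree, and no permutation other than the identity preserves all weights.

For $r=1,2,\dots$ the learner applies Tarski's procedure to the condition

$$h\text{ is rigid and }P_{r,1}=\dots=P_{r,n}=0,$$

and takes the first solution found. Since $H$ is a solution, this search ends with $r\le q$.

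## 4 Validity and complexity

**Lemma 5.** *Algorithm 1 terminates with a correct hypothesis.*

*Proof.* By Hilbert's basis theorem there is an $n$ such that, for each $r\le q$, the polynomials $P_{r,1},\dots,P_{r,n}$ generate an ideal containing every $P_{r,i}$. If round $n$ is reached, the weights of its hypothesis are therefore a zero of every $P_{r,i}$, and the teacher answers YES. The algorithm outputs only a hypothesis that has received this answer. ∎

*Proof of Theorem 1.* It remains to bound the time. In Step 4 the graph $h$ represents $f$. It has at most $L$ vertices, since it has been written down. By Lemma 4 the teacher must reject $h\sqcup Z_L$, with a counterexample of size at least $L$. Counting the steps and writing down $h\sqcup Z_L$ take time polynomial in $L$. So the whole run takes time polynomial in the size of that counterexample. ∎

**Remark 6.** The proof is unchanged if only simple graphs are allowed. With the word "rigid" deleted, it applies to all partition functions.

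If one insists that a YES ends the protocol, ask the padded query in every round, just before Step 3. If the final YES is for $h$, the analysis above applies. If it is for $h\sqcup Z_L$, then this graph is isomorphic to $H$ by Lemma 7, so $L<q$.

## 5 Learning without padding

A *1-labeled graph* has one distinguished vertex, its root. Define $\hom_x(G,H)$ like $\hom(G,H)$, but send the root to $x$ and omit its vertex weight. The *profile* of $G$ is the vector $\widehat G=(\hom_x(G,H))_{x\in V}$. In particular $\widehat{K_1}=\mathbf 1$.

Write $GG'$ for two graphs glued at their roots, and $G\sim G'$ for their disjoint union with an edge added between the roots. The profile of $GG'$ is the pointwise product of the two profiles. With $D=\operatorname{diag}(\alpha)$,

$$f(GG')=\widehat G^{\,T}D\,\widehat{G'},\qquad f(G\sim G')=\widehat G^{\,T}D\beta D\,\widehat{G'}.\tag{1}$$

By interpolation, a subalgebra of $\mathbb R^V$ that contains $\mathbf 1$ and separates the vertices is all of $\mathbb R^V$.

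### 5.1 Separating vertices by small graphs

**Lemma 7.** *Let $H(\alpha,\beta)$ and $H'(\alpha',\beta')$ be reduced, with vertex sets $V$ and $V'$ of size at most $q$.*

*(a) If no isomorphism $H\to H'$ sends $x$ to $x'$, then $\hom_x(G,H)\ne\hom_{x'}(G,H')$ for some 1-labeled $G$.*

*(b) If $H$ and $H'$ are not isomorphic, then $\hom(G,H)\ne\hom(G,H')$ for some $G$.*

*In both cases $G$ can be chosen with at most $4q^2$ vertices and edge multiplicities below $2q^2$.*

*Proof.* We use the following fact twice. Let $S$ be a set of at most $s$ reals and $I$ a finite set. Then the functions $m\mapsto b^m=\prod_{e\in I}b_e^{m_e}$, for $b\in S^I$, are linearly independent on $\{0,\dots,s-1\}^I$, because their value table is a Kronecker power of a Vandermonde matrix. If $0\notin S$, the same holds on $\{2,\dots,s+1\}^I$.

We prove (a). For (b), omit the root. By symmetry let $|V|\ge|V'|$, and suppose that equality holds for all $G$ within the bounds.

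Fix $n\in\{2,\dots,2q+1\}^V$. Let $U$ consist of a root and $n_v$ copies of each $v\in V$, so that $|U|\le4q^2$. Let $\phi:U\to V$ send the root to $x$ and each copy to its original. The *pattern* of a map $\psi$ from $U$ to $V$ or $V'$ lists the edge weights between $\psi i$ and $\psi j$, over all pairs $\{i,j\}$ of distinct elements of $U$.

Suppose $\psi$ has the same pattern as $\phi$. If $\phi i\ne\phi j$, the rows of these two vertices differ at some $v$. This $v$ has a copy other than $i$ and $j$, so the pattern forces $\psi i\ne\psi j$. Thus the $|V|$ fibers of $\phi$ have disjoint images in a set of at most $|V|$ elements. Hence $\psi=\sigma\phi$ for a bijection $\sigma$. It preserves edge weights, including loops, as every fiber has at least two elements. Conversely, every such $\sigma\phi$ has the pattern of $\phi$.

Let $G$ range over the graphs on $U$ with multiplicity vector $m$, all entries below $2q^2$. A map with pattern $b$ contributes $b^m$ times its vertex weights. Comparing the coefficients that belong to the pattern of $\phi$ gives

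$$\sum_{\sigma:V\to V,\ \sigma x=x}\ \prod_v\alpha(\sigma v)^{n_v}=\sum_{\sigma:V\to V',\ \sigma x=x'}\ \prod_v\alpha'(\sigma v)^{n_v},$$

where $\sigma$ ranges over bijections preserving edge weights.

Now let $n$ vary. The function $n\mapsto\alpha^n$ has a positive integer coefficient on the left, so it occurs on the right. A corresponding $\sigma$ is an isomorphism sending $x$ to $x'$. ∎

### 5.2 From a basis to the weights: proof of Theorem 3(ii)

For a list $B_1,\dots,B_n$ of 1-labeled graphs, define matrices $M$ and $E$ by $M_{ij}=f(B_iB_j)$ and $E_{ij}=f(B_i\sim B_j)$.

**Lemma 8.** *Given $B_1=K_1,B_2,\dots,B_q$ whose profiles form a basis of $\mathbb R^V$, one can compute $H$ from VALUE queries in time polynomial in their total size.*

*Proof.* Let $X$ be the invertible matrix with columns $\widehat{B_i}$. By (1), $M=X^TDX$ and $E=X^TD\beta DX$. Hence

$$D^{-1}=XM^{-1}X^T,\qquad \beta=XM^{-1}EM^{-1}X^T,$$

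and it suffices to find $X$.

For an integer $t$ put $z=\sum_kt^k\widehat{B_k}$ and $N_{ij}=\sum_kt^kf(B_iB_jB_k)$. Then $N=X^TD\operatorname{diag}(z)X$, so the learner can compute

$$C=M^{-1}N=X^{-1}\operatorname{diag}(z)X.$$

The rows of $X$ are distinct, so $z$ has a repeated entry for at most $q\binom q2$ values of $t$. Try $t=1,\dots,q^3$ until the characteristic polynomial of $C$ has nonzero discriminant. Its roots are the entries of $z$, and we number $V$ in their increasing order.

Let $Y$ have the columns $e_1,Ce_1,\dots,C^{q-1}e_1$. Since $Xe_1=\mathbf 1$, the product $XY$ is the Vandermonde matrix $\Lambda$ of these distinct roots. Thus $X=\Lambda Y^{-1}$, which gives the weights in the form of Section 1.3. ∎

*Proof of Theorem 3(ii).* By Lemma 7(a) the profiles separate the vertices, so they span $\mathbb R^V$. By (1), rows of $C(f,1)$ then satisfy exactly the same linear relations as the corresponding profiles. Start with the list $K_1$, propose that its rows span, and append each counterexample. After $q-1$ counterexamples the teacher accepts, and Lemma 8 applies. ∎

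### 5.3 Finding a basis: proof of Theorem 3(i)

In this subsection $\alpha>0$ and $\beta\ge0$.

**Lemma 9.** *For each $q$ there is a set $\mathcal T_q$ of simple 1-labeled graphs, of total size polynomial in $q$, whose profiles separate the vertices of every such rigid $H$ on $q$ vertices.*

*Proof.* A *frame* is a 1-labeled complete or complete bipartite graph on at most $4q^2$ vertices. Up to isomorphism there are $O(q^4)$ frames. Put $\ell=2q+1$ and $R=16q^6$. For a frame $K$ and $m\in\{1,\dots,R\}^{E(K)}$, form $K[m]$ by replacing each edge $e$ with $m_e$ internally disjoint paths of length $\ell$.

Fix $H$ and vertices $x\ne y$. We first find a frame $K$ such that $K[m]$ separates $x$ from $y$ for at least half of all $m$.

*Replacing edges by paths.* Let $W=\beta(D\beta)^{\ell-1}$. A shortest odd walk between two vertices has length below $2q$, and it can be lengthened by any even number. So $W(u,v)>0$ exactly when an odd walk along positive edges joins $u$ to $v$.

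The weighted graph $H^*$ with weights $\alpha$ and $W$ is rigid. Indeed, $S=D^{1/2}\beta D^{1/2}$ is symmetric and $S^\ell=D^{1/2}WD^{1/2}$. Hence $\ker W=\ker\beta$, so the rows of $W$ are distinct. As $\ell$ is odd, $S$ is a polynomial in $S^\ell$. So a permutation preserving $\alpha$ and $W$ also preserves $\beta$.

*Choosing the frame.* Lemma 7(a) gives a graph $G$ on at most $4q^2$ vertices with $\hom_x(G,H^*)\ne\hom_y(G,H^*)$. We may take $G$ connected, since components without the root contribute a common factor. Let $K$ join two distinct vertices of $G$ whenever $G$ has an odd walk between them. Then $K$ is a frame. Define

$$g(m)=\sum_\phi\pm\prod_{i\ne\text{root}}\alpha(\phi i)\prod_{ij\in E(K)}W(\phi i,\phi j)^{m_{ij}}.$$

The sum is over the maps that send the root to $x$ (sign $+$) or $y$ (sign $-$) and satisfy $W(\phi i,\phi j)>0$ on all edges of $K$. For $m\in\{1,\dots,R\}^{E(K)}$ we have

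$$g(m)=\hom_x(K[m],H)-\hom_y(K[m],H).\tag{2}$$

A map from $G$ to $H^*$ of nonzero weight sends the ends of each edge to the ends of an odd walk in $H$. It therefore does the same to the ends of each odd walk, and so it satisfies the positivity condition. Hence at the multiplicity vector of $G$ the function $g$ takes the value $\hom_x(G,H^*)-\hom_y(G,H^*)\ne0$.

So $g$ is a nontrivial linear combination of functions $b^m$, with bases drawn from at most $q^2$ positive numbers. In one variable such a combination has fewer than $q^2$ real zeros, by Rolle's theorem. Substituting the variables one at a time, we see that $g$ vanishes at a uniformly random $m$ with probability at most $|E(K)|\,q^2/R\le1/2$.

*One set for all targets.* Number the vertices so that $x=1$ and $y=2$. As $K$ and $m$ vary, the right sides of (2) form a list of $s=2^{O(q^5)}$ polynomials in the $k\le2q^2$ weights. Their degrees are bounded by some $d$ polynomial in $q$.

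The *zero-pattern* of a point is the set of listed polynomials vanishing there. Any $s$ polynomials of degree at most $d$ in $k$ variables have at most $(1+sd)^k$ zero-patterns (Heintz; see [15]). Choose $t=O(q^7)$ with $2^t>(1+sd)^k$, and draw $t$ independent vectors $m$ for each frame.

A zero-pattern that comes from a rigid $H$ with $\alpha>0$, $\beta\ge0$ contains all the drawn polynomials with probability at most $2^{-t}$. By the union bound, some draw is contained in no such pattern. Its graphs $K[m]$ form $\mathcal T_q$. ∎

The learner does not know $q$. The 4-cycle $C_4$ tells it when to stop.

**Lemma 10.** *Let the profiles of $B_1=K_1,\dots,B_n$ be a basis of a subalgebra $A\subseteq\mathbb R^V$. Then $n=q$ if and only if $\operatorname{tr}\big((M^{-1}E)^4\big)=f(C_4)$.*

*Proof.* The operator $T=\beta D$ is self-adjoint for the inner product $\langle u,v\rangle=u^TDv$, and $f(C_4)=\operatorname{tr}T^4$. By (1), the matrix $M^{-1}E$ represents $\Pi T|_A$, where $\Pi$ is the orthogonal projection onto $A$. This gives equality when $n=q$.

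For the converse, extend an orthonormal eigenbasis $u_1,\dots,u_n$ of $\Pi T|_A$ to an orthonormal basis of $\mathbb R^V$. By Cauchy–Schwarz,

$$\operatorname{tr}T^4=\sum_{i\le q}\|T^2u_i\|^2\ \ge\ \sum_{i\le q}\|Tu_i\|^4\ \ge\ \sum_{i\le n}\langle u_i,Tu_i\rangle^4=\operatorname{tr}\big((M^{-1}E)^4\big).$$

Equality forces $T$ to vanish on $A^\perp$, so the image of $T$ lies in $A$. Then $A$ contains the columns of $\beta$. These separate the vertices, so $A=\mathbb R^V$. ∎

*Proof of Theorem 3(i).* A BSS machine may carry real constants. Ours carries one, independent of the target, whose digits list $\mathcal T_1,\mathcal T_2,\dots$. Reading off $\mathcal T_r$ takes time polynomial in $r$.

In stage $r=1,2,\dots$, start with the list $B_1=K_1$. While some product $B_iF$ with $F\in\mathcal T_r$ has its profile outside the current span, append it. Since $\alpha>0$, this is tested by a Gram determinant, whose entries are values of $f$ by (1).

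The list has at most $q$ members, each a product of fewer than $q$ graphs from $\mathcal T_r$. Its final span is the algebra generated by $\mathbf 1$ and the profiles of $\mathcal T_r$. If the test of Lemma 10 succeeds, apply Lemma 8 and stop. By Lemma 9 this happens in stage $q$ at the latest, so the total time is polynomial in $q$. ∎

## 6 Conclusion and future work

Under the definition of [12], Theorem 1 follows from Hilbert's basis theorem, Tarski's procedure and one finite-difference identity. Theorem 2 shows that, for arbitrary real weights, its time bound cannot be met with hypotheses of polynomial size. Theorem 3 gives efficient learners for nonnegative weights, and for a teacher who answers questions about $C(f,1)$.

We leave three questions open.

1. Does Theorem 1 hold under the stricter definition of [2]?
2. Both $Z_L$ and the targets of Theorem 2 use negative vertex weights, which [12] allows and [9] does not. Is time polynomial in $q$ attainable for positive vertex weights and edge weights of both signs?
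3. Can the sets $\mathcal T_q$ be constructed deterministically in polynomial time, so that no machine constant is needed?

## A The lower bound: proof of Theorem 2

We construct $2^n$ rigid targets, almost all of which agree with the non-rigid graph $K_2$ on any given small graph.

### A.1 The targets

Let $n\ge1$ and $s\in\{0,1\}^n$. The tree $T_s$ is the path $c_0c_1\dots c_n$, with a leaf $l_i$ attached to $c_{i-1}$ whenever $s_i=1$. Write $N(c)$ for the set of neighbors of $c$ in $T_s$. Put $w(c_i)=2i+2$ and $w(l_i)=2i+1$.

The weighted graph $H_s$ has two vertices $o,o'$ of weight 1. For each vertex $c$ of $T_s$ it also has a *fiber* of vertices $(c,\varepsilon)$, where $\varepsilon\in\{\pm1\}^{N(c)}$, with weights

$$\alpha(c,\varepsilon)=w(c)\prod_{d\in N(c)}\varepsilon_d.$$

For each edge $cd$ of $T_s$, the edge weight between $(c,\varepsilon)$ and $(d,\eta)$ is $\varepsilon_d\eta_c$. The vertex $o$ is joined with weight 1 to $o'$ and to the fiber of $c_n$. All other edge weights are zero.

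Degrees in $T_s$ are at most 3, so $H_s$ has $\Theta(n)$ vertices. Its vertex weights determine $s$, so the $H_s$ are pairwise non-isomorphic.

**Lemma 11.** *$H_s$ is rigid.*

*Proof.* On the fiber of $d$, the row of $(c,\varepsilon)$ is zero unless $d\in N(c)$. In that case it is the nonconstant function $\eta\mapsto\varepsilon_d\eta_c$, which determines $c$ and $\varepsilon_d$. The rows of $o$ and $o'$ are distinct and constant on fibers. So $H_s$ is reduced.

An automorphism $\sigma$ preserves $|\alpha|$, and hence each fiber. It fixes $o$ and $o'$, since only $o$ is joined to a fiber. For each edge $cd$ of $T_s$ we have $(\sigma\varepsilon)_d\,\varepsilon_d=(\sigma\eta)_c\,\eta_c$ for all $\varepsilon$ and $\eta$. So both sides equal a constant sign $\tau_{cd}$.

As $\sigma$ preserves $\alpha$, every vertex of $T_s$ meets an even number of edges with $\tau_{cd}=-1$. In a tree, this means that there are no such edges. So $\sigma$ is the identity. ∎

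**Lemma 12.** *For every graph $G$, at most $|V(G)|$ strings $s\in\{0,1\}^n$ satisfy $\hom(G,H_s)\ne\hom(G,K_2)$.*

*Proof.* Let $T_s^+$ be $T_s$ extended by the path $c_n\,o\,o'$. Group the nonzero terms of $\hom(G,H_s)$ by the homomorphism $\pi:G\to T_s^+$ obtained by forgetting the signs. Those $\pi$ with image in $\{o,o'\}$ contribute $\hom(G,K_2)$.

For fixed $\pi$, the sum over signs factors over the vertices of $G$. A vertex $v$ with $\pi v=c\in T_s$ gives the factor

$$w(c)\prod_{d\in N(c)}\ \sum_{\varepsilon_d=\pm1}\varepsilon_d^{\,1+e(v,d)},$$

where $e(v,d)$ counts the edges from $v$ to $\pi^{-1}(d)$. So $\pi$ contributes only if all these numbers $e(v,d)$ are odd.

Suppose $\hom(G,H_s)\ne\hom(G,K_2)$. Then the image of some contributing $\pi$ meets $T_s$. By oddness and connectivity it contains all of $T_s$. Choose $v$ with $\pi v=c_0$, and let $1\le k\le n$.

A walk of length $k$ from $v$ projects to a walk in $T_s$, since $o$ is at distance $n+1$ from $c_0$. By oddness, each walk of length $k$ from $c_0$ in $T_s$ has an odd number of lifts starting at $v$. So the number of walks of length $k$ from $v$ in $G$ has the same parity as the number from $c_0$ in $T_s$.

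Of the latter walks, exactly $s_k$ visit $l_k$. The number of the others depends only on $s_1,\dots,s_{k-1}$. Hence the pair $(G,v)$ determines $s_1,\dots,s_n$ in turn, and each vertex of $G$ accounts for at most one string. ∎

### A.2 The teacher

Run the learner for up to $t$ steps, answering as if the target were $K_2$. Every hypothesis is rigid, while $K_2$ is reduced and not rigid. So Lemma 7(b) supplies, for a hypothesis on $r$ vertices, a counterexample with $O(r^2)$ vertices and size $O(r^6)$.

Queries have to be written down, so each has at most $t$ vertices. Hence the graphs in the VALUE queries and the counterexamples have $O(t^3)$ vertices in total. By Lemma 12, all answers so far are correct for $H_s$, for all but $O(t^3)$ strings $s$.

Take $t=\lfloor\delta\,2^{n/3}\rfloor$ with a small absolute constant $\delta>0$. For large $n$, at least two strings remain. Their partition functions differ by Lemmas 11 and 7(b), so a correct learner cannot have halted yet.

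Declare one of the remaining $H_s$ to be the target. From then on, answer according to $H_s$, again taking counterexamples from Lemma 7(b). This teacher has the required property, and the learner takes more than $t=2^{\Omega(q)}$ steps. ∎
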